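\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\mP}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\ii}{\mathrm i}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\Par}{\mathsf{Par}}
\newcommand{\Ord}{\mathsf{Ord}}
\newcommand{\hP}{\widehat\Phi}
\newcommand{\av}[1]{\langle #1\rangle}

\title{The Cost of Memory and Bandwidth in Learning\\ Dynamical Directed Acyclic Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article studies how long a linear dynamical system must be observed to recover its underlying directed acyclic graph. The graph has $p$ nodes and in-degree at most $q$, the Gaussian states have correlation time $\tau$, and the data are $n$ records of length $N$. Equal noise spectra and edge gains of at least $\beta$ are required only on a known frequency band of width $W\ge0$. Let $L\asymp\tau\log(\tau/\beta)$ and $A=\min(L,1/W)\,\beta^{-4}\log p$. For spectra with eigenvalues in a fixed range, it is shown that $N\gtrsim L$ and $nN\gtrsim A+qL$ are sufficient, and that $N\gtrsim L$ and $nN\gtrsim A$ are necessary. This determines the feasible pairs $(n,N)$ up to constants when $q$ is bounded, when $n\ge q$, and when only one frequency is usable. Thus memory adds to the cost on the full band and multiplies it on a narrow band. A third lower bound shows that $qL\asymp A$ is the point beyond which $A$ observations stop being enough. The earlier guarantee of Veedu, Deka and Salapaka needs $N\gtrsim\tau^2\beta^{-2}$ and $nN\gtrsim\tau^2\beta^{-6}q\log(p/q)$.
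\end{abstract}

\section{Introduction}
Directed interactions in a network often have to be inferred from passively recorded time series. When the agents are coupled by linear filters without feedback, the network is a linear dynamical system (LDS) on a directed acyclic graph (DAG). Veedu, Deka and Salapaka \cite{VDS} call this a dynamical DAG (DDAG). They show that it is identifiable when all noise sources have the same power spectral density (PSD).

An experimenter must choose both the number $n$ of records and their length $N$. A record that is too short can miss a delayed interaction, and a long record holds fewer independent observations than its length suggests. We ask which pairs $(n,N)$ permit exact recovery, and how the answer depends on the memory of the system and on the range of usable frequencies.

\subsection{Related Work}
In this discussion the eigenvalue bound $M$ and the error probability are fixed.

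\textbf{Static DAG Learning:} Equal noise variances make a Gaussian DAG identifiable \cite{PB}, and an ordering can be read from conditional variances \cite{CDW}. For fixed edge strength $\beta$, the rate $q\log(p/q)$ was obtained in \cite{GTA}. Daskalakis, Kandiros and Yao \cite{DKY} removed the condition number from the upper bound, proved a lower bound of order $\beta^{-4}\log p$, and noted that $q\beta^2\le M^2$. The hold-out method of Shin et al.\ \cite{SKLP} needs $O((q\beta^{-2}+\beta^{-4})\log p)$ samples. The static rate $\beta^{-4}\log p$ is therefore known. These works assume independent samples.

\textbf{LDS Learning:} Finite sample guarantees for undirected networks with colored inputs appear in \cite{DDTS,RCADD}, and for classical PSD estimators in \cite{Lam}. A frequency domain method for DAGs is given in \cite{Dal}. The closest work, and the best bound for DDAGs that we know in the literature, is \cite[Theorem 4.5]{VDS}. It uses $n\gtrsim\beta^{-4}q\log(p/q)$ segments of length $N\gtrsim C_0\tau^2\beta^{-2}$, where $C_0e^{-|k|/\tau}$ bounds the autocovariance. The lower bound in \cite{VDS} is computed from one Fourier coefficient per record, so it does not restrict an estimator that sees whole records.

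\textbf{Contribution:} With $L=\tau\log(C_0\tau/\beta)$, the orders of magnitude compare as follows.
\begin{center}
\begin{tabular}{lll}
\hline
 & record length $N$ & total time $nN$\\ \hline
Sufficient, \cite{VDS} & $C_0\tau^2\beta^{-2}$ & $C_0\tau^2\beta^{-6}q\log(p/q)$\\
Sufficient, all frequencies & $L$ & $\beta^{-4}\log p+qL$\\
Necessary, all frequencies & $L$ & $\beta^{-4}\log p+L+\beta^{-2}\sqrt{qL\log p}$\\
Necessary and sufficient, one frequency & $L$ & $L\beta^{-4}\log p$\\ \hline
\end{tabular}
\end{center}
``All frequencies'' is the model class of \cite{VDS}. ``One frequency'' covers the weaker hypothesis in their Remark 2.1. Theorems \ref{thm:upper} and \ref{thm:lower} treat every bandwidth in between, with no logarithmic slack in the matching cases. The square-root term is proved for small $q\beta^2$ and $p\ge(q+1)^2$. We do not optimize the power of $M$, and the running time is $p^{O(q)}$, as in \cite{VDS}.

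The difficulty is that a trajectory of length $qL$ contains only about $q$ independent observations per frequency. A plug-in conditional PSD is then biased, and averaging over frequencies does not remove the bias. We use a PSD estimate that has rank one and also a flat-top lag window. Minors of its averages are almost unbiased, up to a known factor, and we base all decisions on them.

Several ingredients are borrowed. Flat-top windows are from \cite{PR}. The expectation of a sample determinant is classical \cite{vdV}, and its use against inversion bias is from \cite{DM}. Challenging a candidate parent set with a second set is from \cite{MVL,DKY}, and hold-out ordering is from \cite{SKLP}. Our clipped scores follow \cite{Cat}, and the last lower bound adapts the second moment method for regression \cite{ITV}.

Section 2 gives the model and Section 3 the algorithm. Section 4 proves the upper bound, and Section 5 gives the lower bounds. The longer proofs are in the supplementary material.

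\emph{Notations:} $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $|\cdot|$ is the Euclidean norm. For a random variable, $\|X\|_r=(\E|X|^r)^{1/r}$. We write $\av f=\frac1{2\pi}\int_0^{2\pi}f$. The letters $c,c'$ denote positive absolute constants, and $K$ denotes a number of the form $M^c$. All three may change from line to line.

\section{System Model of DDAG}
\textbf{DDAG terminology:} Let $G$ be a DAG on $\{1,\dots,p\}$ with parent sets $\pa(i)$. A \emph{source} is a node without parents. A set $S$ is \emph{ancestral} if it contains the parents of all its members.

\textbf{LDS model:} The states satisfy
\[
x_i=\sum_{j\in\pa(i)}h_{ij}\star x_j+e_i .
\]
Here $h_{ij}\in\ell^1(\mathbb Z)$ is a real filter with transfer function $H_{ij}(\omega)$. As in \cite{VDS}, it need not be causal. The $e_i$ are independent, real, centered, stationary Gaussian processes with continuous PSDs $\sigma_i(\omega)$. Let $R(k)=\E x(k)x(0)^T$. The PSD matrix (PSDM) is
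\[
\Phi(\omega)=\sum_kR(k)e^{-\ii\omega k}=(I-H)^{-1}\mathrm{diag}(\sigma_i)(I-H)^{-*}.
\]

\begin{assumption}\label{as:eig}
$M^{-1}I\preceq\Phi(\omega)\preceq MI$ for all $\omega$.
\end{assumption}
\begin{assumption}\label{as:dec}
$\|R(k)\|\le C_0e^{-|k|/\tau}$ for all $k$.
\end{assumption}
These are the assumptions of \cite{VDS}, whose $\rho$ is $e^{1/\tau}$. Throughout, $M,C_0\ge2$, $\tau\ge1$, $0<\beta\le1$, $q\ge1$ and $p\ge3$. Put $\gamma=\beta^2/M^2$.

\begin{defn}
Let $B=[\omega_0,\omega_0+W]\subseteq[0,\pi]$ with $W\ge0$. The class $\cH(B)$ consists of the systems of in-degree at most $q$ that satisfy Assumptions \ref{as:eig} and \ref{as:dec} and, for every $\omega\in B$,
\[
|H_{ij}(\omega)|\ge\beta\ \text{ for all edges } j\to i,\qquad |\sigma_i(\omega)-\sigma_j(\omega)|\le\gamma/10\ \text{ for all } i,j .
\]
\end{defn}
The class of \cite{VDS} is contained in $\cH([0,\pi])$. The parameters of the class are known to the learner. For an error probability $\delta\in(0,1)$, define
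\[
L=\tau\log\frac{C_0\tau}{\beta},\qquad \kappa=\min\Big(L,\frac1W\Big),\qquad A=\frac{\kappa}{\beta^4}\log\frac p\delta .
\]

\textbf{Sampling strategy:} We observe $n$ independent stationary records, each of $N$ consecutive states. This is restart and record sampling. Continuous sampling is the case $n=1$. By Assumption \ref{as:eig}, the covariance matrix of the whole data set has its eigenvalues in $[1/M,M]$.

\section{Reconstructing DDAGs from PSDM}
For $i,j\notin C$, define the conditional cross spectrum
$f_{ij|C}=\Phi_{ij}-\Phi_{iC}\Phi_{CC}^{-1}\Phi_{Cj}$.
The algorithm makes two kinds of \emph{queries}. Each concerns a real function $g$ of the frequency:
\[
\Par(i,C,J):\quad g=\frac1{|J|}\sum_{j\in J}|f_{ij|C}|^2,
\qquad\qquad
\Ord(i,C,s):\quad g=f_{ii|C}-\Phi_{ss}.
\]
Here $J$ is nonempty and disjoint from $C\cup\{i\}$. A query is \emph{small} if $g\le\gamma/10$ throughout $B$, and \emph{large} if $g\ge9\gamma/10$ throughout $B$. An answer is \emph{wrong} if it calls a small query large or a large query small. For all other queries either answer is acceptable.

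\begin{lem}\label{lem:struct}
In $\cH(B)$, every node has at most $1/\gamma$ parents. Moreover, let $S$ be ancestral, $i\notin S$ and $C\subseteq S$.
\begin{itemize}
\item[(a)] If $\pa(i)\subseteq C$, then $\Par(i,C,J)$ and $\Ord(i,C,s)$ are small for all $J\subseteq S\setminus C$ and all $s$.
\item[(b)] If $\pa(i)\subseteq S$ and $J=\pa(i)\setminus C\ne\emptyset$, then $\Par(i,C,J)$ is large.
\item[(c)] If $\pa(i)\not\subseteq S$ and $s$ is a source, then $\Ord(i,C,s)$ is large.
\end{itemize}
\end{lem}
\begin{proof}
Fix $\omega\in B$. View $\Phi$ as the covariance of a complex vector $x=Hx+e$, where the $e_i$ are uncorrelated with variances $\sigma_i$. Then $x_S$ is a linear function of $e_S$. Schur complements in $\Phi$ are at least $I/M$; in particular $\sigma_k=f_{kk|\pa(k)}\ge1/M$. The first claim follows from $M\ge\Phi_{ii}\ge|\pa(i)|\beta^2/M$.

In (a), the residual of $x_i$ given $x_C$ is $e_i$. Hence $f_{ij|C}=0$ and $f_{ii|C}=\sigma_i$, while $\Phi_{ss}\ge\sigma_s$.

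In (b), the row $(f_{ij|C})_{j\in J}$ equals $H_{iJ}(\Phi_{JJ}-\Phi_{JC}\Phi_{CC}^{-1}\Phi_{CJ})$. Its squared norm is at least $|J|\beta^2/M^2$.

Part (c) is the variance gap of \cite{GTA}. Let $k$ be the last parent of $i$ outside $S$ in a topological order. The edge $k\to i$ is the only path from $k$ to $i$, so $e_k$ enters $x_i$ with coefficient $H_{ik}$. Neither $e_i$ nor $e_k$ enters $x_C$. Thus $f_{ii|C}\ge\sigma_i+\beta^2/M$, while $\Phi_{ss}=\sigma_s$.
\end{proof}

For the upper bound we may therefore replace $q$ by $\min(q,\lfloor1/\gamma\rfloor)$, and we assume $q\gamma\le1$.

\begin{algorithm}[ht]
\caption{Reconstruction from queries}\label{alg}
\begin{enumerate}
\item Let $S$ be the set of nodes $i$ for which $\Ord(i,\emptyset,s)$ is answered ``small'' for every $s\neq i$. Give these nodes no parents. Put $s_*=\min S$ (stop if $S$ is empty).
\item Repeat $p$ times:
\begin{enumerate}
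\item For each $i\notin S$, let $\widehat C_i$ be a smallest set $C\subseteq S$, $|C|\le q$, such that $\Par(i,C,J)$ is answered ``small'' for all $J\subseteq S\setminus C$ with $1\le|J|\le q$. Break ties lexicographically, and take $\widehat C_i=\emptyset$ if there is no such set.
\item Add to $S$ every such $i$ for which $\Ord(i,\widehat C_i,s_*)$ is answered ``small'', with parent set $\widehat C_i$.
\end{enumerate}
\item Return the resulting graph $\widehat G$.
\end{enumerate}
\end{algorithm}

Let $S_0$ be the set of sources of $G$, and let $S_{t+1}=\{i:\pa(i)\subseteq S_t\}$. These sets are ancestral and increase to the whole node set within $p$ steps.

\begin{lem}\label{lem:alg}
As long as no answer is wrong, Algorithm \ref{alg} passes through $S_0,S_1,\dots$ and assigns the true parent sets.
\end{lem}
\begin{proof}
Parts (a) and (c) of Lemma \ref{lem:struct}, with $S=\emptyset$, show that step 1 finds $S_0$. Suppose $S=S_t$ and $i\notin S$. If $\pa(i)\subseteq S$, then (a) and (b) give $\widehat C_i=\pa(i)$, and $i$ is added by (a). Otherwise $i$ is not added, by (c).
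\end{proof}

\section{Finite Sample Analysis of Reconstructing DDAGs}
For large absolute constants $c_1$ and $c_2$, chosen in this order, set
\[
m=\lceil M^{c_1}q\rceil,\qquad \eta=(\beta/M)^{c_2},\qquad \ell=\lceil\tau\log(2C_0\tau/\eta)\rceil .
\]
Then $\ell\le cL\log M$, and Assumption \ref{as:dec} gives
\begin{equation}\label{eq:tail}
\sum_{|k|>\ell}\|R(k)\|\le\eta .
\end{equation}

\subsection{Non-Asymptotic Estimation Error of Spectral Minors}
Cut the records into \emph{blocks} of length $4\ell$. Number the times in a block from $0$, and define
\[
Y=\frac1{\sqrt\ell}\sum_{t=\ell}^{2\ell-1}x(t)e^{-\ii\omega t},\qquad
Z=\frac1{\sqrt\ell}\sum_{t=0}^{3\ell-1}x(t)e^{-\ii\omega t}.
\]
The last quarter of each block is discarded. Counting the pairs of times at each lag gives
\[
\Psi:=\E YZ^*=\sum_k\min\{1,(2-|k|/\ell)_+\}\,R(k)e^{-\ii\omega k}.
\]
So $\Psi$ is Hermitian, $\|\Psi-\Phi\|\le\eta$, and the eigenvalues of $\Psi$ lie in $[1/(2M),2M]$. Let $\psi_{ij|C}$ and $\tilde g$ denote $f_{ij|C}$ and $g$ computed from $\Psi$. For large $c_2$,
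\begin{equation}\label{eq:bias}
|\tilde g-g|\le K\eta\le\gamma/10 .
\end{equation}
Indeed, on the convex set $\mathcal B=\{X:\|X-\Psi\|\le1/(4M)\}$ we have $\|X\|\le3M$ and $\|X_{CC}^{-1}\|\le4M$. Hence $X_{ij}-X_{iC}X_{CC}^{-1}X_{Cj}$ is $K$-Lipschitz and bounded by $K$ there.

A \emph{batch} consists of $m$ blocks and gives the estimate $\hP=\frac1m\sum_{b=1}^mY_bZ_b^*$. Let $\mu_r=m(m-1)\cdots(m-r+1)/m^r$. For $|C|=d\le q$ and $i,j\notin C$, possibly equal, define
\[
D_C=\frac{\det\hP_{CC}}{\mu_d},\qquad
D_{ij}=\frac{\det\hP_{(C,i),(C,j)}}{\mu_{d+1}},\qquad
\nu=\frac1{\max\{|D_C|,(2M)^{-d}\}} .
\]
Write $D_0=\det\Psi_{CC}$ and $\theta=10^{-3}$. Empty products and determinants equal $1$.

\begin{lem}\label{lem:minor}
Suppose that the blocks are independent and $c_1$ is large enough. Then $\E D_C=D_0$ and $\E D_{ij}=D_0\psi_{ij|C}$. Moreover,
\[
\|D_C/D_0-1\|_2\le\theta,\qquad \|D_0\nu-1\|_2\le\theta,\qquad \|D_{ij}-\psi_{ij|C}D_C\|_2\le D_0/\sqrt q .
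\]
\end{lem}
The proof is in Section \ref{app:minor} of the supplementary material.

A \emph{group} consists of four batches, marked by superscripts. From a group and a frequency we compute the statistic
\begin{align*}
X&=\frac1{|J|}\sum_{j\in J}\mathrm{Re}\Big(\nu^{(2)}D^{(1)}_{ij}\;\overline{\nu^{(4)}D^{(3)}_{ij}}\Big)&&\text{for }\Par(i,C,J),\\
X&=\nu^{(2)}\,\mathrm{Re}\big(D^{(1)}_{ii}-D^{(1)}_C\hP^{(3)}_{ss}\big)&&\text{for }\Ord(i,C,s).
\end{align*}
Set $v=5000/q$ in the first case and $v=3/\sqrt q$ in the second. The next lemma shows that the bias of $X$ is purely multiplicative, although only $O(q)$ blocks are used.

\begin{lem}\label{lem:cell}
If the blocks are independent, then $|\E X-\tilde g|\le|\tilde g|/100$ and $\|X-\tilde g\|_2\le|\tilde g|/100+v$.
\end{lem}
\begin{proof}
Let $w=D_0\E\nu$, so that $|w-1|\le\theta$. By independence, $\E X$ equals $w^2\tilde g$ for $\Par$ and $w\tilde g$ for $\Ord$. This gives the first claim.

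For $\Par$, write $\psi=\psi_{ij|C}$. Lemma \ref{lem:minor} gives $\|\nu^{(2)}D_{ij}^{(1)}-\psi\|_2\le a:=3\theta|\psi|+2/\sqrt q$. The $j$th product therefore differs from $|\psi|^2$ in $L^2$ by at most
\[
2|\psi|a+a^2\le8\theta|\psi|^2+(4/\theta+8)/q .
\]
Now average over $j$. For $\Ord$, write
\[
D_{ii}-D_C\hP^{(3)}_{ss}=(D_{ii}-\psi_{ii|C}D_C)+D_C(\Psi_{ss}-\hP^{(3)}_{ss})+\tilde gD_C .
\]
Lemma \ref{lem:minor} with $C=\emptyset$ gives $\|\hP_{ss}-\Psi_{ss}\|_2\le1/\sqrt q$. Hence $\|X-\tilde g\|_2\le3/\sqrt q+3\theta|\tilde g|$.
\end{proof}

\subsection{Sample Complexity Bounds: Upper Bound}
Assume $N\ge4\ell$ and $nN\ge64m\ell$. Divide the groups equally into two halves, discarding leftovers. The first half answers $\Par$ queries and the second answers $\Ord$ queries. Let $\mathcal F=B\cap\frac{2\pi}\ell\mathbb Z$, or $\mathcal F=\{\omega_0\}$ if that set is empty. A \emph{cell} is a pair of a group and a frequency in $\mathcal F$. Since $|\mathcal F|\ge\max(1,W\ell/4\pi)$, the number $Q$ of cells in each half satisfies
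\begin{equation}\label{eq:Q}
Q\ge\frac{nN\,|\mathcal F|}{128m\ell}\ge\frac{nN}{Kq\kappa}.
\end{equation}
Give each cell the score
\[
\chi=\max\{-1,\min\{1,uX/\gamma\}\},\qquad\text{where}\quad u=\frac{\gamma^2}{100(\gamma^2+v^2)} .
\]
A query is answered ``large'' if its average score exceeds $u/2$, and ``small'' otherwise.

The cells are dependent. We handle this with the following form of the Brascamp--Lieb inequality.

\begin{lem}[{\cite[Theorem 1(i)]{CDP}}]\label{lem:holder}
Let $(V_1,\dots,V_k)$ be jointly Gaussian centered vectors with covariance $\Sigma\preceq r\,\mathrm{diag}(\Sigma_{11},\dots,\Sigma_{kk})$. Then for all measurable $F_a\ge0$,
$\E\prod_aF_a(V_a)\le\prod_a(\E F_a(V_a)^r)^{1/r}$.
\end{lem}

\begin{lem}\label{lem:test}
Let $\Lambda=nN\beta^4/\kappa$, and let $c_2$ be large enough. A fixed query with $|C|,|J|\le q$ is answered wrongly with probability at most $e^{-q\Lambda/K}$ if it is of type $\Par$, and at most $e^{-\Lambda/K}$ if it is of type $\Ord$.
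\end{lem}
The proof is in Section \ref{app:test}. It does not assume independent blocks.

\begin{thm}\label{thm:upper}
There is an absolute constant $c$ such that, if
\[
N\ge cL\log M\qquad\text{and}\qquad nN\ge M^c\,(A+qL),
\]
then Algorithm \ref{alg} satisfies $\mP(\widehat G\ne G)\le\delta$ for every system in $\cH(B)$.
\end{thm}
\begin{proof}
The hypotheses give $N\ge4\ell$ and $nN\ge64m\ell$. Put $s_*=\min S_0$. There are at most $p(p+1)^{2q}\le p^{5q}$ queries of type $\Par$. There are at most $2p^2$ queries of the forms $\Ord(i,\emptyset,s)$ and $\Ord(i,\pa(i),s_*)$. We treat all of these by a union bound.

By Lemma \ref{lem:alg}, it remains to treat $\Ord(i,\widehat C,s_*)$, where $\pa(i)\not\subseteq S_t$ and $\widehat C$ is the output of step 2(a) on the deterministic set $S_t$. There are at most $p^2$ such pairs $(t,i)$. The set $\widehat C$ depends only on the first half of the data. The event $\mathcal W_C$ that $\Ord(i,C,s_*)$ is answered wrongly depends only on the second half.

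Retained times in different blocks of one record are more than $\ell$ apart. By \eqref{eq:tail} and the Schur test, the covariance of the two halves is within $\eta$, in spectral norm, of its block diagonal part. That part is at least $I/M$. So Lemma \ref{lem:holder} applies with $r=1+M\eta\le1+1/q$. Together with H\"older's inequality over the at most $(p+1)^q$ values of $C$, it gives
\[
\mP(\mathcal W_{\widehat C})\le\sum_C\mP(\widehat C=C)^{1/r}\,\mP(\mathcal W_C)^{1/r}
\le(p+1)^{q(1-1/r)}e^{-\Lambda/(2K)}\le(p+1)e^{-\Lambda/(2K)} .
\]
The total error is at most $p^{5q}e^{-q\Lambda/K}+2p^3e^{-\Lambda/(2K)}$. This is at most $\delta$ for large $c$, because $\Lambda\ge M^c\log(p/\delta)$.
\end{proof}

\begin{remark}
Assumption \ref{as:dec} enters only through \eqref{eq:tail}. The theorem therefore holds for any summable autocovariance, with $L$ replaced by a known $\ell\ge1$ that satisfies \eqref{eq:tail}.
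\end{remark}

\section{Sample Complexity Bounds: Lower Bound}
The following bounds apply to every estimator with access to the complete records.

\begin{thm}\label{thm:lower}
There are absolute constants $c_0,c>0$ with the following property. Let $\beta,\delta\le c_0$, and suppose that some estimator has $\mP(\widehat G\neq G)\le\delta$ throughout $\cH(B)$. Then
\begin{itemize}
\item[(a)] $N>L/4$, however large $n$ is;
\item[(b)] $nN\ge cA$;
\item[(c)] $nN\ge c\sqrt{qLA}$, provided that $q\beta^2\le c_0$ and $p\ge(q+1)^2$.
\end{itemize}
The same holds for the subclass with $\sigma_i\equiv1$. For $B=[0,\pi]$ it thus holds for the class of \cite{VDS}.
\end{thm}

The proof is in Section \ref{app:lower}. For (a), an edge is hidden behind a long delay, and its energy is spread over many taps to respect the decay bound. For (b), edges concentrated near $B$ are reversed. For (c), the change in PSD caused by such a reversal is masked by random filters from $q-1$ further parents.

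\begin{cor}\label{cor}
Fix $M$ and let $\beta,\delta\le c_0$.
\begin{itemize}
\item[(i)] Suppose that $q$ is bounded, or $n\ge q$, or $W\le1/L$. Then, up to constant factors, recovery is possible if and only if
\[
N\gtrsim L\qquad\text{and}\qquad nN\gtrsim\min(L,1/W)\,\beta^{-4}\log(p/\delta).
\]
\item[(ii)] Suppose that $q\beta^2\le c_0$ and $p\ge(q+1)^2$. The least length $T^*$ of a single trajectory that permits recovery satisfies
\[
A+L+\sqrt{qLA}\ \lesssim\ T^*\ \lesssim\ A+qL .
\]
In particular, $T^*\asymp A$ if and only if $qL\lesssim A$.
\end{itemize}
\end{cor}
\begin{proof}
Combine Theorems \ref{thm:upper} and \ref{thm:lower}. In the first two cases of (i), $N\gtrsim L$ implies $nN\gtrsim qL$. In the third, $\kappa=L$ and we may take $q\le M^2/\beta^2$, so $qL\lesssim A$.
\end{proof}

\section*{Conclusion}
The shortest records from which a DDAG can be learned have length of order $L=\tau\log(C_0\tau/\beta)$. With one usable frequency, the optimal total observation time is of order $L\beta^{-4}\log(p/\delta)$ for every in-degree. With all frequencies and bounded in-degree, it is of order $L+\beta^{-4}\log(p/\delta)$. The exact order remains open when $q$ is unbounded, $n\ll q$ and $qL\gg A$ all hold. The optimal dependence on $M$ is also open.

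\appendix
\section*{Supplementary Material}

\section{Proof of Lemma \ref{lem:minor}}\label{app:minor}
In this section $K$ does not depend on $c_1$. All vectors and matrices, including the set $\mathcal B$, are restricted to the at most $q+2$ indices in $C\cup\{i,j\}$.

\textbf{Means.} Expand an $r\times r$ minor of $\hP$ by linearity in each column. This gives a sum over block indices $(b_1,\dots,b_r)$. A term with a repeated index has two proportional columns and vanishes. Each of the other $\mu_rm^r$ terms has independent columns, so its mean is $m^{-r}$ times the same minor of $\Psi$. Since $\det\Psi_{(C,i),(C,j)}=D_0\psi_{ij|C}$, both formulas follow.

\textbf{A good event.} Write $\hP=\mathbf Y\mathbf Z^*$, where $\mathbf Y=m^{-1/2}[Y_1\cdots Y_m]$ and $\mathbf Z$ is defined likewise. Both matrices are linear functions of one real standard Gaussian vector $\zeta$. They are $\sqrt{3M/m}$-Lipschitz in the Frobenius norm.

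For unit vectors $a,a'$, the variable $a^*Y_bZ_b^*a'$ has subexponential norm at most $cM$. Bernstein's inequality and a net of the sphere give
\[
\mP(\|\hP-\Psi\|>Mt)\le\exp\{c'q-cm\min(t,t^2)\}.
\]
The same bound holds for $\mathbf Y\mathbf Y^*$ and $\mathbf Z\mathbf Z^*$ about their means. So for large $c_1$ the event
\[
\cE=\{\hP\in\mathcal B,\ \|\mathbf Y\|^2\le4M,\ \|\mathbf Z\|^2\le4M\}
\]
has $\mP(\cE^c)\le e^{-cm/M^4}$. Integrating the tail also gives $\E\|\hP\|^r\le(cM)^r$ for $1\le r\le4(q+1)$. On $\cE$, the map $\zeta\mapsto\hP$ is $K/\sqrt m$-Lipschitz in the Frobenius norm.

\textbf{Lipschitz extensions.} For $X\in\mathcal B$ we have $\|\Psi_{CC}^{-1}X_{CC}-I\|\le1/2$. Using the power series of the logarithm, define
\[
\lambda(X)=\mathrm{tr}\log(\Psi_{CC}^{-1}X_{CC}),\qquad \phi(X)=X_{ij}-X_{iC}X_{CC}^{-1}X_{Cj}.
\]
We have $|\lambda|\le q$. The differential of $\lambda$ is $\mathrm{tr}(X_{CC}^{-1}\,dX_{CC})$, so $\lambda$ is $4M\sqrt q$-Lipschitz in the Frobenius norm. The function $\phi$ is $K$-Lipschitz and bounded by $K$.

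By Kirszbraun's theorem and projection onto a disc, $\lambda(\hP)$ and $\phi(\hP)$ extend from $\cE$ to functions $\tilde\lambda$ and $\tilde\phi$ of $\zeta$ with the same bounds. Their Lipschitz constants are at most $\epsilon:=K\sqrt{q/m}$ and $K/\sqrt m$. We can make $\epsilon$ smaller than any absolute constant by increasing $c_1$. Put
\[
\Theta=\exp(\tilde\lambda-\E\tilde\lambda),\qquad z=\exp(\E\tilde\lambda)/\mu_d .
\]
Gaussian concentration gives
\begin{equation}\label{eq:conc}
\|\Theta^{\pm1}-1\|_4\le c\epsilon,\qquad \|\tilde\phi-\E\tilde\phi\|_4\le K/\sqrt m .
\end{equation}
On $\cE$ we have $D_C/D_0=z\Theta$ and $D_{ij}/D_0=\frac m{m-d}z\Theta\tilde\phi$.

\textbf{The bad event.} We have $(2M)^{-d}\le D_0\le(2M)^d$ and $\mu_d\ge\mu_{d+1}\ge2^{-d}$. Hence each of $D_C/D_0$, $D_{ij}/D_0$, $D_0\nu-1$ and $z\Theta$ has $L^4$ norm at most $K^q$. After multiplication by $1_{\cE^c}$, each has $L^2$ norm at most $K^qe^{-cm/(4M^4)}$. This is at most $1/m$ for large $c_1$.

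\textbf{The three bounds.} It follows that $\|D_C/D_0-z\Theta\|_2\le2/m$. Taking means and using $\E D_C=D_0$ and \eqref{eq:conc}, we get $|z-1|\le c\epsilon$. Therefore $\|D_C/D_0-1\|_2\le c\epsilon$.

On $\cE$ we have $D_0\nu=1/\max(|z\Theta|,t_0)$ with $t_0=(2M)^{-d}/D_0\le1$. Thus $|D_0\nu-1|\le\big||z\Theta|^{-1}-1\big|$ there, and $\|D_0\nu-1\|_2\le c\epsilon$.

Finally, let $\phi_0=\frac m{m-d}\E\tilde\phi$. On $\cE$,
\[
(D_{ij}-\phi_0D_C)/D_0=\tfrac m{m-d}\,z\Theta\,(\tilde\phi-\E\tilde\phi).
\]
By \eqref{eq:conc} and the bound on the bad event, the left side has $L^2$ norm at most $K/\sqrt m$. Its mean is $\psi_{ij|C}-\phi_0$, so $|\psi_{ij|C}-\phi_0|\le K/\sqrt m$. Hence $\|D_{ij}-\psi_{ij|C}D_C\|_2\le KD_0/\sqrt m$. All three claims follow for large $c_1$. \qed

\section{Proof of Lemma \ref{lem:test}}\label{app:test}
\textbf{One cell with independent blocks.} We first show that
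\begin{equation}\label{eq:mgf}
\E e^{\chi}\le1+u/4\ \text{ for a small query},\qquad \E e^{-\chi}\le1-3u/4\ \text{ for a large query}.
\end{equation}
Put $\xi=uX/\gamma$, $t=u\tilde g/\gamma$ and $v'=uv/\gamma$. Then $u\le1/100$, $v'^2\le u/100$ and $v'\le1/200$. By \eqref{eq:bias}, $t\le u/5$ for a small query and $t\ge4u/5$ for a large one. Lemma \ref{lem:cell} gives $|\E\xi-t|\le|t|/100$ and
\[
\E\xi^2=(\E\xi)^2+\mathrm{Var}\,\xi\le2t^2+u/50 .
\]
The inequality $e^{\pm\chi}\le1\pm\xi+\xi^2$ holds for every real $\xi$. Therefore
\[
\E e^{\pm\chi}\le1\pm t+|t|/100+2t^2+u/50 .
\]
The right side is convex in $t$. Checking endpoints proves the first part of \eqref{eq:mgf} for $-1/4\le t\le u/5$, and the second for $4u/5\le t\le1/4$.

If $|t|>1/4$, then $\|\xi-t\|_2\le0.03|t|$, so $\mP(|\xi-t|>|t|/2)\le0.0036$. Hence
$\E e^{-\mathrm{sgn}(t)\chi}\le e^{-1/8}+0.0036e<0.9$. This completes the proof of \eqref{eq:mgf}.

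\textbf{One cell with dependent blocks.} Each block has three retained segments of length $\ell$. On each segment, choose an orthonormal basis of the real span of $\cos\omega t$ and $\sin\omega t$. Let $V$ list the coordinates of the data in these bases, over the $4m$ blocks of the cell and the at most $2q+2$ nodes of the query. The score is a function of $V$, and $\dim V\le96mq$.

Let $\Sigma$ be the covariance of $V$, and let $\Sigma_0$ be its covariance when the blocks are made independent. By \eqref{eq:tail} and the Schur test, $\|\Sigma-\Sigma_0\|\le\eta$. Also $\Sigma_0\succeq I/M$. So the Kullback--Leibler divergence between the two laws is at most $\frac12(M\eta)^2\dim V$, and their total variation distance is at most $M\eta\sqrt{96mq}$.

The numbers $m$, $q$ and $1/u$ are bounded by a fixed power of $M/\beta\ge2$. For large $c_2$ the distance is therefore at most $u/(8e)$. Since $e^{\pm\chi}\in[0,e]$, the bounds in \eqref{eq:mgf} become $1+3u/8$ and $1-5u/8$ under the true law.

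\textbf{All cells.} Different groups use disjoint samples. Different frequencies in $\mathcal F$ are Fourier frequencies in $[0,\pi]$, so their spans are orthogonal on each segment. Thus the vectors $V$ of all $Q$ cells together form orthonormal coordinates of the data. Their joint covariance is at most $MI$, and each diagonal block is at least $I/M$. Lemma \ref{lem:holder} with $r=M^2$ gives
\[
\E\exp\Big(\pm M^{-2}\sum_{\text{cells}}\chi\Big)\le\prod_{\text{cells}}(\E e^{\pm\chi})^{1/M^2}.
\]
By Markov's inequality at the threshold $Qu/2$, a wrong answer has probability at most $\exp(-Qu/(8M^2))$. Since $\gamma\le1/q$, we have $u\ge c\gamma^2q^2$ for $\Par$ and $u\ge c\gamma^2q$ for $\Ord$. Now apply \eqref{eq:Q}. \qed

\section{Lower Bound: Proof of Theorem \ref{thm:lower}}\label{app:lower}
All noise sources in the ensembles are white with unit variance, and unused nodes are isolated. The constant $c_0$ is chosen small enough at the end. Every PSDM below is then within $1/2$ of $I$. This gives Assumption \ref{as:eig}, and Assumption \ref{as:dec} at lag $0$.

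\subsection{Ensemble A: the record length}
Suppose $N\le L/4$, and let $k_0=\lceil\tau\rceil$. The Bessel functions satisfy
\[
\sum_{k\in\mathbb Z}J_k(y)e^{-\ii k\omega}=e^{-\ii y\sin\omega},\qquad
|J_k(y)|\le\frac{(y/2)^{|k|}}{|k|!},\qquad |J_k(y)|\le y^{-1/3}\qquad(y>0).
\]
The last bound is from \cite{Lan}. Define the real filter
\[
h(\omega)=2\beta e^{-\ii(N+3k_0)\omega}\sum_{|k|\le3k_0}J_k(k_0)e^{-\ii k\omega}.
\]
For $|k|>3k_0$ we have $|J_k(k_0)|\le2^{-|k|}$, so the omitted terms sum to at most $1/4$. Hence $\beta\le|h|\le3\beta$ at every frequency.

The taps $h_k$ lie at lags $N\le k\le N+6k_0\le L/4+12\tau$. They satisfy
\[
|h_k|e^{k/\tau}\le2\beta\tau^{-1/3}e^{12}(C_0\tau/\beta)^{1/4}\le c\beta^{3/4}C_0 .
\]
The trigonometric polynomial $|h|^2$ has degree at most $12\tau$ and coefficients at most $9\beta^2$. So a system with a single edge carrying $h$ satisfies Assumption \ref{as:dec} and belongs to $\cH(B)$.

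Compare the edge $1\to3$ with the edge $2\to3$. In both systems all cross covariances vanish at lags $|k|<N$, and the autocovariances agree. The records have the same law, so one of the two error probabilities is at least $1/2$. This proves (a).

\subsection{Two auxiliary facts}
\textbf{Many components.} Take $r\ge\sqrt p/2$ disjoint components, each with an independent uniform sign that is determined by its graph. Given the signs, let the components have independent data with laws $P_+$ or $P_-$, which may be mixtures. Let $\alpha=\int\sqrt{dP_+dP_-}$. The Bayes error for one sign is at least $\alpha^2/4$. The posterior is a product, so $1-\delta\le(1-\alpha^2/4)^r$. Hence $\alpha^2\le8\delta/r$, and for $\delta\le c_0$,
\begin{equation}\label{eq:aff}
\log\frac1{4\alpha}\ge\frac14\log\frac p\delta .
\end{equation}

\textbf{Decay.} If $1\le k_0\le\lceil L/16\rceil$ and $|k|\le4(k_0-1)$, then
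\begin{equation}\label{eq:decay}
\beta k_0^{-1/3}\le e^4\beta^{3/4}\,C_0e^{-|k|/\tau}.
\end{equation}
For $k_0\le\tau$, use $e^{|k|/\tau}\le e^4$. For $k_0>\tau$, use $e^{|k|/\tau}\le(C_0\tau/\beta)^{1/4}$.

\subsection{Ensemble B: reversed edges}
Let $F_k(\omega)=k^{-2}|\sum_{t=0}^{k-1}e^{-\ii t\omega}|^2$. This polynomial has degree $k-1$, mean $1/k$, and nonnegative coefficients that sum to $1$. In particular $0\le F_k\le1$, and $F_k(\omega)\ge\cos1>1/2$ when $(k-1)|\omega|\le1$. Put $\ell_1=\lceil\kappa/16\rceil$ and
\[
b(\omega)=2\beta\big(F_{\ell_1}(\omega-\omega_0)+F_{\ell_1}(\omega+\omega_0)\big).
\]
Then $b$ is even, $0\le b\le4\beta$, and $b\ge\beta$ on $B$. Also $\av b=4\beta/\ell_1$, so
\begin{equation}\label{eq:b4}
\av{b^4}\le c\beta^4/\kappa .
\end{equation}
An edge $1\to2$ or $2\to1$ with transfer function $b$ has PSDM
\[
\Phi_+=\begin{pmatrix}1&b\\b&1+b^2\end{pmatrix}\qquad\text{or}\qquad
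\Phi_-=\begin{pmatrix}1+b^2&b\\b&1\end{pmatrix}.
\]
The Fourier coefficients of $b$ and $b^2$ are at most $4\beta/\ell_1$. By \eqref{eq:decay}, any union of $\lfloor p/2\rfloor$ such pairs belongs to $\cH(B)$.

Let $\Sigma_\pm$ be the covariance of the data from one pair. Its eigenvalues lie in $[1/2,2]$. By Jensen's inequality and Parseval's identity,
\[
2\log(1/\alpha)\le\mathrm{KL}(P_+\|P_-)\le c\|\Sigma_+-\Sigma_-\|_F^2\le c'nN\av{b^4}.
\]
With \eqref{eq:aff} and \eqref{eq:b4}, this proves (b).

\subsection{Ensemble C: masked reversals}
For $q=1$, (c) follows from (a) and (b). Let $q\ge2$ and $\ell_2=\lceil L/16\rceil\ge\ell_1$. By (a), $N>L/4\ge4(\ell_2-1)$.

\textbf{Random filters.} Let the $\zeta_{jl}$ have independent real and imaginary parts, uniform on $[-1,1]$. For $1\le j\le q-1$, define the real filter
\[
U_j(\omega)=\frac{c_*}{\sqrt{q-1}}\sum_{l=1}^{2\ell_2}\Big(\zeta_{jl}F_{\ell_2}(\omega-\pi l/\ell_2)+\overline{\zeta_{jl}}F_{\ell_2}(\omega+\pi l/\ell_2)\Big).
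\]
Over these $2\ell_2$ shifts, $F_{\ell_2}$ sums to $2$ and $F_{\ell_2}^2$ sums to $2\ell_2\av{F_{\ell_2}^2}\in[1,2]$, at every $\omega$. Since $\E\zeta_{jl}^2=0$, we can choose $c_*\asymp1$ so that $\E|U_j(\omega)|^2=1/(q-1)$ for all $\omega$. The row vector $U$ has independent centered entries with $|U_j|\le c/\sqrt q$. It is real-linear in $\zeta$, and Cauchy--Schwarz gives, for every $\zeta$,
\begin{equation}\label{eq:U}
\av{|U|^2}\le c|\zeta|^2/(q\ell_2).
\end{equation}
The uniform law on a cube is a $c$-Lipschitz image of a standard Gaussian. So every real $\lambda$-Lipschitz function $F$ on the cube satisfies
\begin{equation}\label{eq:cube}
\log\E e^{F}\le\E F+c\lambda^2 .
\end{equation}

Put $a=bU$. Each scalar Fourier coefficient of $a$ or of $|a|^2-b^2$ is centered. By \eqref{eq:U}, it is $c\beta/\sqrt{q\ell_2}$-Lipschitz in $\zeta$. The norm of a vector coefficient of $a$ has the same Lipschitz bound. Summing the variances of its entries shows that its mean is at most $c\beta/\sqrt{\ell_2}$.

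Both polynomials have degree at most $4(\ell_2-1)$. By \eqref{eq:cube} and a union bound, with probability at least $1/2$ all their coefficients have norm at most
\[
c\beta\sqrt{\log(2\ell_2)/\ell_2}\le c'\beta\ell_2^{-1/3}.
\]
Our prior is the law of $\zeta$ conditioned on this event.

\textbf{The systems.} A component has $q-1$ sources $z$ and two further nodes. Choose an absolute $c_3$ with $|a|\le c_3\beta$, and let $a_0=(c_3+2)\beta(1,\dots,1)$. In transfer function notation, the system with sign $+$ is
\[
x_1=(a_0+a)z+e_1,\qquad x_2=bx_1+\big(a_0-b(a_0+a)\big)z+e_2 .
\]
For sign $-$, exchange nodes $1$ and $2$. The in-degree is at most $q$, and all gains are at least $\beta$ on $B$. Put $y_j=x_j-a_0z$. For sign $+$, the PSDM of $(z,y_1,y_2)$ is
\[
\begin{pmatrix}I&a^*&0\\a&1+|a|^2&b\\0&b&1+b^2\end{pmatrix}.
\]
The map from $(z,y)$ to $(z,x)$ is a fixed matrix within $c\beta\sqrt q$ of $I$. Thus $q\beta^2\le c_0$ and \eqref{eq:decay} show that the systems belong to $\cH(B)$. We use $\lfloor p/(q+1)\rfloor\ge\sqrt p/2$ components with independent priors, so \eqref{eq:aff} holds.

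\textbf{Reduction to a second moment.} Let $s=1-b+b^2$. We can write $(y_1,y_2)=(v_1,v_2)+(w,w)$, where $w$ is independent of $(z,v_1,v_2)$ and has PSD $b$. For sign $+$, $v_1$ is $az$ plus independent noise of PSD $1-b$, and $v_2$ is an independent process of PSD $s$. For sign $-$ the roles are exchanged. Revealing $(z,v_1,v_2)$ can only decrease the affinity.

All these spectra have degree less than $N$. Each record is therefore the first half of a Gaussian process of period $2N$ with the same PSDM at the frequencies $\pi l/N$. We reveal the whole period as well.

Let $P_0$ be the law of $n$ such periodic records when $z,v_1,v_2$ are independent and both $v_j$ have PSD $s$. The two mixtures have densities $\cL(z,v_1)$ and $\cL(z,v_2)$ with respect to $P_0$, for one function $\cL$. By conditional independence, Jensen's inequality and H\"older's inequality,
\begin{equation}\label{eq:second}
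\alpha\ge\E_0\big[(\E_0[\sqrt\cL\mid z])^2\big]\ge(\E_0\sqrt\cL)^2\ge1/\E_0\cL^2 .
\end{equation}

\textbf{The second moment.} For sign $+$ and given $\zeta$, the PSDM of $(z,v_1/\sqrt s)$ is $I+\Delta$, where
\[
\Delta=\begin{pmatrix}0&a^*/\sqrt s\\a/\sqrt s&d\end{pmatrix},\qquad d=\frac{b^2(|U|^2-1)}s .
\]
Use primes for an independent copy, and put $\varrho=b^2U'U^*/s$. A Schur complement gives
\[
\det(I-\Delta\Delta')=|1-\varrho|^2-dd'=1-\xi,\qquad \xi:=2\,\mathrm{Re}\,\varrho-|\varrho|^2+dd' .
\]
For real centered Gaussian densities $p_0,p_1,p_2$ with covariances $I$, $I+\Delta_1$, $I+\Delta_2$ and $\|\Delta_j\|<1$, we have $\int p_1p_2/p_0=\det(I-\Delta_1\Delta_2)^{-1/2}$. The Fourier basis block diagonalizes the periodic covariances. Removing the conditioning of the two priors costs a factor of at most $4$. Hence
\[
\E_0\cL^2\le4\,\E_{\zeta,\zeta'}e^{nN\Gamma},\qquad \Gamma=-\frac1{2N}\sum_{l=1}^{2N}\log\big(1-\xi(\pi l/N)\big),
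\]
where $\zeta$ and $\zeta'$ are now unconditioned. Averages of $b^4$ and $|U|^2$ over this grid equal their means, because their degrees are less than $2N$.

The entries of $U$ and $U'$ are independent, so $\E\varrho=\E d=0$ and $\E|\varrho|^2+\E d^2\le cb^4/q$. Thus $\E\xi\le0$ and $\E\xi^2\le cb^4/q$. Since $|\xi|\le1/2$, we have $-\log(1-\xi)\le\xi+\xi^2$. Therefore $\E\Gamma\le c\av{b^4}/q$.

At each frequency, $\log(1-\xi)$ is $cb^2$-Lipschitz in $(U,U')$. By Cauchy--Schwarz and \eqref{eq:U}, $\Gamma$ is $c\sqrt{\av{b^4}/(q\ell_2)}$-Lipschitz in $(\zeta,\zeta')$. Now \eqref{eq:second}, \eqref{eq:cube}, \eqref{eq:b4} and $nN>L/4$ give
\[
\log\frac1{4\alpha}\le\frac{c\beta^4}{q\kappa}\Big(nN+\frac{(nN)^2}{\ell_2}\Big)\le\frac{c'\beta^4(nN)^2}{q\kappa L}.
\]
With \eqref{eq:aff}, this yields $(nN)^2\ge c\,qLA$, which is (c). \qed

\end{document}
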